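# The Price of Fine-Tuning a Linear Head for Non-Decomposable Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained classifiers are often adapted to objectives such as worst-case recall by fine-tuning their last linear layer. Existing guarantees assume a cost-sensitive oracle or concavity of the objective in the weights. We determine what is possible without these assumptions when each of the $K$ classes has log-concave features. A selective mixup procedure finds, in polynomial time, a linear head whose worst-class error is at most $e(K-1)$ times the optimum, plus $\varepsilon$. Our main result is that the exponent of $K$ cannot be improved: **for every $\gamma>0$, a factor $K^{1-\gamma}$ is NP-hard**. The same lower bound holds for the mean, G-mean and H-mean of recalls. The obstacle lies in the head. With separate hyperplanes for pairs of classes, all these objectives can be approximated in polynomial time within an **absolute constant**, even when the features are only close to log-concave in total variation.

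## 1 Introduction

On long-tailed data, a classifier can be accurate on average and fail on a rare class. Such models are therefore evaluated by worst-case recall, G-mean or H-mean. These objectives are **non-decomposable**: they are not averages of a per-example loss.

Ramasubramanian et al. (2024) proposed SelMix to optimize them without retraining. It repeatedly selects pairs of classes, mixes their features and updates mainly the linear head. Its convergence theorem freezes the backbone, and assumes that the objective is concave in the head and that the mixup directions align with its gradient. This leaves a basic question open: *given well-behaved features, how close to the best head can efficient fine-tuning get?*

For arbitrary features the problem is already hard with two classes. We study log-concave classes, which include Gaussians with arbitrary covariances and uniform laws on convex bodies. We assume no margin, common covariance or calibration. Our contributions are as follows.

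- We show that training on selected mixups approximates the best worst-class error within a factor $e(K-1)$, in every dimension (Theorem 4.1).
- We prove a matching $K^{1-\gamma}$ lower bound (Theorem 4.2). It applies to every efficient method that returns a linear head, whatever its loss, mixup policy or use of validation feedback. The reduction does not use the PCP theorem.
- We show that pairwise heads remove the factor $K$, for every monotone quasi-convex loss of the class errors and under corruption of both features and labels (Theorem 4.3).

## 2 Related Works

**Non-Decomposable Objectives.** Narasimhan et al. (2024) reduce these objectives to cost-sensitive learning, and Chen et al. (2017) handle worst-case objectives with approximate oracles. The last step of Theorem 4.3 is a reduction of this kind. Our concern is whether an efficient oracle exists.

**Learning under Log-Concavity.** Anderson and Bahadur (1962) found the optimal linear rules for two Gaussians. Awasthi et al. (2017) obtained error $O(\mathrm{opt})+\varepsilon$ for homogeneous halfspaces under isotropic log-concave marginals. For $K$ classes, Diakonikolas, Iakovidis and Ma (2026) use pairwise classifiers to obtain $\tilde O(K^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$ under Gaussian marginals. Diakonikolas, Kane and Ma (2026) obtain $\tilde O(K\,\mathrm{opt})+\varepsilon$ in polynomial time under log-concave marginals. We also remove the factor $K$ from that bound.

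**Hardness of Approximation.** For arbitrary point sets in $\mathbb R^d$, Arora et al. (1997) and Amaldi and Kann (1998) proved quasi-NP-hardness of minimizing halfspace errors within subpolynomial factors, up to $2^{(\log d)^{1-\gamma}}$. We need a nearly linear factor, and we need it for log-concave classes. We use the self-composition idea of Arora et al., the folded Reed–Solomon argument of Guruswami and Rudra (2008) and Guruswami et al. (2009), and the acyclicity principle of Edelsbrunner (1990). Umans (1999) used dispersers to obtain polynomial gaps without PCPs. A further inspiration was a direct Reed–Solomon reduction for the closest vector problem, which we recall being announced by OpenAI in 2026. We use no result from it.

## 3 Problem Setup

**Notation:** The backbone is frozen, and $D_i$ is the law of the feature vector $z\in\mathbb R^d$ in class $i\in[K]$. A measure is *log-concave* if it has a log-concave density. We write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. The class errors of a classifier $h$ are $\mathrm{err}_i(h)=D_i(h\ne i)$, so its recalls are $1-\mathrm{err}_i(h)$.

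We write each objective as a loss $\Phi(\mathrm{err}(h))$, equal to one minus the usual metric.

| Objective | Loss $\Phi(x)$ |
|---|---|
| Min. recall | $\max_i x_i$ |
| Mean recall | $\frac1K\sum_i x_i$ |
| G-mean | $1-\prod_i(1-x_i)^{1/K}$ |
| H-mean | $1-K/\sum_i(1-x_i)^{-1}$ |

*Table 1: Objectives. The last two losses are set to $1$ if some $x_i\ge1$. All four are continuous, nondecreasing and quasi-convex.*

A **linear head** consists of affine functions $w_1,\dots,w_K$ and predicts $\arg\max_i w_i(z)$, with ties going to the smallest index. Its decision regions are convex. Let $\mathrm{opt}_\Phi$ be the infimum of the loss over linear heads.

A **pairwise head** consists of open halfspaces $H_{ij}$, possibly empty or the whole space, with $H_{ij}\cap H_{ji}=\emptyset$. It predicts $i$ on $\bigcap_{j\ne i}H_{ij}$, and predicts class 1 outside these sets.

Algorithms draw independent examples from each $D_i$. With accuracy $\varepsilon$ and failure probability $\rho$, *polynomial time* means polynomial in $d,K,1/\varepsilon,\log(1/\rho)$ and the numerical precision.

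## 4 Fine-Tuning Heads for Non-Decomposable Objectives

We **a)** give a selective mixup procedure for the linear head, **b)** show that its dependence on $K$ is essentially optimal, and **c)** avoid that dependence with pairwise heads.

**Selecting Mixups.** A *$k$-mixup of class $i$* is the average of $k$ of its examples. We require every $k$-mixup $\bar z$ of every class $i$ to satisfy

$$w_i(\bar z)-w_j(\bar z)\ge1\qquad\text{for all }j\ne i.\tag{1}$$

For a given head and pair $(i,j)$, the most violated constraint comes from mixing the $k$ examples with the smallest margins against $j$. This selection rule is a separation oracle, so the ellipsoid method solves (1) in polynomial time. The constraints are a multiclass form of reduced convex hulls (Bennett and Bredensteiner, 2000).

> **Algorithm 1.** Draw $n$ examples per class. Return a solution of (1) for the smallest feasible $k\le n$, or an arbitrary head if there is none.

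### 4.1 Theoretical Analysis

**Guarantee for the Linear Head.** Averaging cancels the errors of the optimal head once $k/n$ exceeds $e$ times its error rate. This gives the following result (proof in App. A).

**Theorem 4.1.** *Let every $D_i$ be log-concave and let $\Phi(x)=\max_i x_i$. With polynomial $n$ and probability at least $1-\rho$, Algorithm 1 returns a linear head of loss at most $e(K-1)\,\mathrm{opt}_\Phi+\varepsilon$.*

**Optimality.** The factor $K-1$ comes from a union bound over competing classes. Our main theorem shows that no efficient method does substantially better (proof in App. B).

**Theorem 4.2.** *Fix $\gamma\in(0,1)$ and a loss $\Phi$ from Table 1. For explicitly described, efficiently samplable log-concave classes, approximating $\mathrm{opt}_\Phi$ within a factor $K^{1-\gamma}$ is NP-hard. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner returns, with probability $2/3$ on all such instances, a linear head of loss at most*

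$$K^{1-\gamma}\,\mathrm{opt}_\Phi+\varepsilon .$$

**Pairwise Heads.** Call $\eta\in[0,\infty)^K$ *attainable* if there are finite log-concave measures $\alpha_i$, possibly zero, whose supports have disjoint interiors and which satisfy $\|D_i-\alpha_i\|_1\le\eta_i$.

For example, suppose $\|D_i-P_i\|_1\le\zeta_i$ with $P_i$ log-concave. Let $h^*$ be any classifier with convex decision regions. Restricting $P_i$ to $\{h^*=i\}$ shows that $\mathrm{err}(h^*)+\zeta$ is attainable.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\Phi$ be continuous, nondecreasing and quasi-convex on $[0,\infty)^K$. There is a polynomial-time algorithm that returns a plurality vote $h$ of pairwise heads such that, for arbitrary $D_i$ and each attainable $\eta$, with probability at least $1-\rho$,*

$$\Phi\big((\mathrm{err}(h)-\varepsilon\mathbf 1)_+\big)\le\Phi(C\eta).$$

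*The algorithm does not know $\eta$. It accesses $\Phi$ by minimizing it over a box intersected with a halfspace.*

The proof is in App. C. On log-concave classes, the worst-class error is thus at most $C\,\mathrm{opt}_\Phi+\varepsilon$. Theorems 4.2 and 4.3 then concern the same features and the same benchmark, and differ only in the form of the output.

## 5 Conclusion and Discussion

On log-concave features, the best efficient approximation factor for worst-class error is $K^{1\pm o(1)}$ with a linear head. It is a constant with votes of pairwise heads. Additional hypotheses, such as those in the SelMix convergence theorem, are therefore needed for any near-optimality guarantee on a linear head. The results do support SelMix's focus on class pairs, provided that the pairs also receive their own parameters.

# Appendix

Auxiliary notation is local to each proof.

## A Proof of Theorem 4.1

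Put $\eta=\mathrm{opt}_\Phi$ and $\varepsilon'=\varepsilon/(10K)$. We may assume $e\eta+10\varepsilon'<1$, since otherwise the bound is trivial. Fix a head $w^*$ with all errors at most $\eta+\varepsilon'$, and let $k=\lceil e(\eta+2\varepsilon')n\rceil<n$.

**Feasibility.** Fix $i\ne j$. The function $w_i^*-w_j^*$ is nonconstant, since otherwise one of the two classes is never predicted. Under $D_i$ it therefore has a log-concave density. Its distribution function $F$ is log-concave, so $t\mapsto F^{-1}(e^t)$ is convex. Also $F(0)\le\eta+\varepsilon'$.

Write the sorted sample margins as $F^{-1}(U_{(l)})$, with uniform order statistics $U_{(l)}$. Jensen's inequality gives a sample version of Grünbaum's inequality:

$$\frac1k\sum_{l\le k}F^{-1}(U_{(l)})\ge F^{-1}(\Gamma),\qquad \Gamma=\prod_{l\le k}U_{(l)}^{1/k}.$$

Given $U_{(k+1)}$, the smaller values are, up to order, independent and uniform on $[0,U_{(k+1)}]$. Hence $\Gamma=U_{(k+1)}e^{-\bar E}$, where $\bar E$ is the average of $k$ standard exponential variables. Both factors concentrate. For polynomial $n$, with probability $1-\rho/2$, every pair satisfies

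$$\Gamma\ge\frac{k}{en}-\frac{\varepsilon'}2>F(0).$$

All $k$-mixups then have positive margins, so a multiple of $w^*$ satisfies (1).

**Error.** For the returned head, fewer than $k$ examples of class $i$ have $w_i\le w_j$. By uniform convergence over halfspaces, with probability $1-\rho/2$,

$$D_i(w_i\le w_j)\le k/n+\varepsilon'\le e\eta+10\varepsilon'\qquad\text{for all }i\ne j.$$

Summing over $j\ne i$ proves the theorem. ∎

## B Proof of Theorem 4.2

We reduce from the NP-complete problem Exact Cover: given subsets of a finite universe, decide whether some of them partition it. We first derive the theorem from the following lemma, and prove the lemma in App. B.2.

**Lemma B.1.** *Fix $\gamma\in(0,1)$. From an Exact Cover instance one can compute in polynomial time a rational system of linear equations in $m$ variables, a set $J$ of marked variables, positive integers $a,b\le|J|$ with $b/a\ge m^{1-\gamma}$, and an inverse-polynomial $\delta\in(0,1/2]$, such that:*

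1. *If an exact cover exists, some $0/1$ solution has at most $a$ marked entries equal to $1$.*
2. *Otherwise, every real solution with all entries at least $-\delta$ has at least $b$ marked entries that are at least $\delta$.*

### B.1 From Sparse Solutions to Log-Concave Classes

Apply Lemma B.1 with $\gamma/2$. We may assume that the equations have a real solution, since otherwise there is no exact cover.

**Inequalities.** Express each variable as an affine function of a set of free variables, and homogenize. This gives linear forms $x_j(y)$ on a space $V$ of vectors $y=(y_0,y_{\rm free})$, such that $x(y)/y_0$ solves the system whenever $y_0\ne0$. Let $v_1,\dots,v_R\in V$ represent the following forms:

- the *hard* forms $y_0$ and $x_j(y)+\delta y_0$, for $j\in[m]$;
- the *soft* forms $\delta y_0-x_j(y)$, for $j\in J$.

Say that $y$ *satisfies* $r$ if $y\cdot v_r>0$. Put $B=4/\delta$.

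If an exact cover exists, take $y=(2/\delta)(1,x_{\rm free})$ for the $0/1$ solution $x$. It satisfies all hard forms and all but at most $a$ soft forms, and

$$2\le|y\cdot v_r|\le B\qquad\text{for all }r.\tag{2}$$

If no exact cover exists, every $y$ satisfying all hard forms violates at least $b$ soft forms.

**Classes.** Set

$$K=R+2,\quad M=13BK^2,\quad \chi=\frac1{8M},\quad \xi=\frac{\chi}{K^2},\quad M'=\frac{3B}{\xi}.$$

Extend $V$ by new basis vectors $o,o',p_1,\dots,p_R,q_1,\dots,q_R$. Define $K$ classes, with all parameters independent and uniform.

- Class $\mathsf F$ is the law of $o+\sum_r t_r(p_r-o)$, where $|t_r|\le1+\chi$.
- Class $\mathsf H$ is the law of $o'+\sum_r t_r(q_r-o')$, where $|t_r|\le1+\chi$ for hard $r$ and $|t_r|\le1+\xi$ for soft $r$.
- Class $r\in[R]$ is the law of $(1-t)P_r+tQ_r$, where $-\chi\le t\le1+\chi$, $P_r=p_r+v_r$ and $Q_r=q_r-v_r$.

Finally, add independent uniform noise from $[-\nu,\nu]^d$ to each class, where $d$ is the dimension and $\nu=1/(10dM')$. The resulting laws have log-concave densities. In both cases below we first analyze the classes without noise.

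**If an exact cover exists.** Take $y$ as in (2), and define linear scores by this table. In the last two rows, the columns for $p_r$ and $q_r$ refer to the row's own index.

| Score | on $V$ | at $p_r$ | at $o$, other $p$'s | at $q_r$ | at $o'$, other $q$'s |
|---|---|---|---|---|---|
| $w_{\mathsf F}$ | $0$ | $0$ | $0$ | $-M$ | $-M$ |
| $w_{\mathsf H}$ | $y$ | $-M$ | $-M$ | $0$ | $0$ |
| $w_r$, $r$ satisfied | $y/(y\cdot v_r)$ | $-1/2$ | $-M$ | $-1/2$ | $-M$ |
| $w_r$, $r$ violated | $y/(y\cdot v_r)$ | $-1/2$ | $-M$ | $2B$ | $-M'$ |

On class $\mathsf F$ we have $w_{\mathsf F}=0$, $w_{\mathsf H}=-M$ and

$$w_r=-M+t_r(M-1/2)\le-1/2+\chi M<-1/4.$$

On class $\mathsf H$ we have $w_{\mathsf H}=0$, $w_{\mathsf F}=-M$, and the same bound for satisfied $r$. For violated $r$, the score $w_r=-M'+t_r(M'+2B)$ is at most $-B$ unless $t_r>1-\xi$. That event has probability at most $\xi$.

On class $r$, we have $w_r(P_r)=1/2$. The value $w_r(Q_r)$ is $-3/2$ if $r$ is satisfied and $2B-1$ otherwise. The competing scores at $(P_r,Q_r)$ are $(0,-M)$ for $\mathsf F$ and $(-M+y\cdot v_r,\,-y\cdot v_r)$ for $\mathsf H$. By (2), the margins against these two classes lie in $[1/2,2M]$ at both points. Every other score lies in $[-M'-B/2,\,-M+B/2]$ at both points, which gives margins in $[M/2,2M']$.

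Margins are affine in $t$. On the whole segment they are therefore at least

$$\min\{1/2-2\chi M,\ M/2-2\chi M'\}=\min\{1/4,\ BK^2/2\}=1/4.$$

All coefficients have absolute value at most $M'$, so the noise changes each margin by at most $2M'd\nu=1/5$. Thus

$$\mathrm{err}_{\mathsf H}\le a\xi,\qquad\text{and all other class errors are zero.}\tag{3}$$

**If no exact cover exists.** We start with an observation about a convex set $S$ and the uniform law on a box $\prod_r[-1-\chi_r,1+\chi_r]$, where $\chi_r\le1/4$.

If $0\notin S$, then $S$ contains at most one of $t$ and $-t$, so it has mass at most $1/2$. Suppose instead that $0\in S$ and that the $r$-th unit vector is not in $S$. On the slab $\{t_r>1\}$, pair each point with the point obtained by negating all its other coordinates. Their midpoint is not in $S$, so at least one of them is not in $S$. Hence

$$\Pr(t_r>1,\ t\notin S)\ge\frac{\chi_r}{4(1+\chi_r)}\ge\frac{\chi_r}5.\tag{4}$$

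Consider a head whose noiseless errors are all below $\chi/5$. By the observation, it classifies $o$, $o'$, every $p_r$ and every hard $q_r$ correctly. It also classifies $P_r$ and $Q_r$ as $r$, because an interval missing either point misses a fraction at least $\chi/(1+2\chi)$ of the segment.

Now suppose that $z$ is classified as $k$ and $z+v$ as $l\ne k$. Then $(w_l-w_k)(z)\le0\le(w_l-w_k)(z+v)$, and the tie rule makes one of these inequalities strict. So $w_l$ has strictly larger slope than $w_k$ along $v$.

Let $y$ be the $V$-component of the gradient of $w_{\mathsf H}-w_{\mathsf F}$. Applying this fact to $(p_r,P_r)$ and $(Q_r,q_r)$ shows that $y\cdot v_r>0$ whenever $q_r$ is classified as $\mathsf H$. Thus $y$ satisfies every hard form. It must then violate at least $b$ soft forms, and the corresponding points $q_r$ are misclassified.

Two soft slabs intersect in mass at most $\xi^2/4$, and $b\xi\le1/4$. By (4) and Bonferroni's inequality,

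$$\mathrm{err}_{\mathsf H}\ge b\xi/5-b^2\xi^2/8\ge b\xi/6.$$

So without noise, every head has either total error at least $\chi/5$ or $\mathrm{err}_{\mathsf H}\ge b\xi/6$. Conditioning on the noise vector only translates the head, and one of the two alternatives holds for at least half of the noise vectors. Since $b\le K$, every head for the noisy classes satisfies

$$\max_i\mathrm{err}_i\ge\min\Big\{\frac{\chi}{10K},\frac{b\xi}{12}\Big\}=\frac{b\xi}{12}.\tag{5}$$

**The gap.** For min. recall, (3) and (5) differ by a factor $b/(12a)$. For the other losses, the inequalities between means give

$$\frac1K\sum_i x_i\le\Phi_{\rm GM}(x)\le\Phi_{\rm HM}(x)\le\frac1K\sum_i\frac{x_i}{1-x_i}.$$

Each of these losses is at most $2a\xi/K$ under (3) and at least $b\xi/(12K)$ under (5). As $K\le2m+3$, the gap $b/(24a)$ exceeds $4K^{1-\gamma}$ on large instances. This proves NP-hardness.

For the learning statement, note that $\xi$ is inverse-polynomial. Run the learner with $\varepsilon=\xi/(10K)$ and estimate each class error of its output within $\xi/(100K)$. Under (3), its worst-class error is at most $2K^{1-\gamma}a\xi+\xi/10$ for each of the four losses. Under (5), it exceeds $8K^{1-\gamma}a\xi$. The estimates therefore decide Exact Cover with bounded error. ∎

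### B.2 Proof of Lemma B.1

We compose the following system with itself.

**Lemma B.2.** *Fix an integer $s\ge4$. From an Exact Cover instance one can compute in polynomial time a prime $q$ of polynomial magnitude, a system $Ax=c$ in at most $q^{16s+16}$ variables, a marked set $J_0$ with $q^{s-1}\le|J_0|\le q^{s+2}$, and an inverse-polynomial $\theta\in(0,1/2]$, such that:*

1. *If an exact cover exists, some $0/1$ solution has at most $q^2$ marked entries equal to $1$.*
2. *Otherwise, every solution with all entries at least $-\theta$ has at least $q^{s-1}$ marked entries that are at least $\theta$.*

*Proof of Lemma B.1.* For every word $\sigma$ over $J_0$ of length less than $s$, introduce a vector $x^\sigma$ and the equations

$$Ax^\sigma=t_\sigma c,\qquad\text{where }t_\emptyset=1\text{ and }t_{\sigma j}=x_j^\sigma .$$

Mark the variables $t_\sigma$ with $|\sigma|=s$. Put $a=q^{2s}$, $b=q^{s(s-1)}$ and $\delta=\theta^s$.

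If $x$ is the $0/1$ solution from Lemma B.2, then $x^\sigma=t_\sigma x$ proves the first assertion.

For the second, suppose $|\sigma|<s$ and $t_\sigma\ge\theta^{|\sigma|}$. Then $x^\sigma/t_\sigma$ solves $Ax=c$ and has entries at least $-\theta$. So at least $q^{s-1}$ extensions of $\sigma$ satisfy $t_{\sigma j}\ge\theta^{|\sigma|+1}$. Induction gives $b$ marked entries that are at least $\delta$.

Finally, $m\le q^{s^2+18s+16}$ and $b/a=q^{s^2-3s}$. For a sufficiently large constant $s$, we get $b/a\ge m^{1-\gamma}$. ∎

*Proof of Lemma B.2.* The system describes partial sums along a binary tree through pairs of hash values. If it has a sparse solution, we decode those values into actual partial sums, one level at a time.

**Encoding.** Pad the instance with empty sets so that the number $n\ge2$ of sets is a power of two. Let $L$ bound both $n$ and the size of the universe, whose elements we number from $0$. Choose a prime $q\in[(4sL)^s,2(4sL)^s]$ and a generator $\alpha$ of $\mathbb F_q^\times$.

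Encode the $i$-th set $S_i$ by $c_i=\sum_{l\in S_i}Y^l\in\mathbb F_q[Y]$, and encode the universe by $T$ in the same way. Since $q>n$, an exact cover exists if and only if $T$ is a subset sum of the $c_i$.

For a polynomial $f$ of degree less than $L$ and a seed $\omega=(t,t_1,\dots,t_{2s+2})\in\mathbb F_q^{2s+3}$, define the linear maps

$$F_t(f)=\big(f(t),f(\alpha t),\dots,f(\alpha^{s-1}t)\big),$$

$$h_\omega(f)=\big(F_t(f),f(t_1),\dots,f(t_{2s+2})\big)\in G:=\mathbb F_q^{3s+2}.$$

Put $\kappa=1/(10n^3)$ and $\theta=\kappa/|G|^4$. We need two properties of these maps.

*Isolation.* For a fixed $f$ and a fixed set $\mathcal A$ of at most $q^s$ polynomials of degree less than $L$,

$$\Pr_\omega\big(\exists\,\tilde f\in\mathcal A\setminus\{f\}:\ h_\omega(\tilde f)=h_\omega(f)\big)\le q^s(L/q)^{2s+2}\le1/q\le\kappa.\tag{6}$$

*List recovery.* Let $\Lambda\subseteq\mathbb F_q^s$ have fewer than $q^{s-1}$ elements. Call $f$ *popular* for $\Lambda$ if $F_t(f)\in\Lambda$ for at least half of all $t\in\mathbb F_q$. Then at most $q^s$ polynomials are popular.

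We recall the argument of Guruswami and Rudra for this. Let $\ell=\lfloor q/(2sL)\rfloor$, so that $\ell^s\ge q^{s-1}>|\Lambda|$. Some nonzero $Q\in\mathbb F_q[Z_1,\dots,Z_s]$ with individual degrees below $\ell$ vanishes on $\Lambda$. For popular $f$, the polynomial $Q(f(Y),\dots,f(\alpha^{s-1}Y))$ has degree below $q/2$ and at least $q/2$ roots, so it is zero.

Because $\alpha$ is a generator, $Y^{q-1}-\alpha$ is irreducible. In the quotient field, $f(\alpha Y)=f^q$. Every popular $f$ is therefore a root of $Q(Z,Z^q,\dots,Z^{q^{s-1}})$. This polynomial has degree below $q^s$, and it is nonzero because $\ell\le q$. Distinct $f$ remain distinct in the quotient, which proves the claim.

**The system.** Place $c_1,\dots,c_n$ at the leaves of a complete binary tree. For each node and each ordered pair of seeds $(\omega,\omega')$, introduce a table of real variables summing to one. We describe the linear equations as if these tables were probability laws.

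At a leaf, the table is indexed by *labels* $(u,u')\in G^2$. At an internal node it is indexed by $(u_0,u_1,u_0',u_1')\in G^4$, and the node's label is $(u,u')=(u_0+u_1,u_0'+u_1')$. We impose the following equations.

- **(E1)** At an internal node, $(u_l,u_l')$ has the label law of child $l\in\{0,1\}$ for the same seeds.
- **(E2)** The law of $(u_0,u_1)$ does not depend on $\omega'$, and the law of $(u_0',u_1')$ does not depend on $\omega$.
- **(E3)** The label law of leaf $i$ is supported on $(0,0)$ and $(h_\omega(c_i),h_{\omega'}(c_i))$. The label law of the root is the point mass at $(h_\omega(T),h_{\omega'}(T))$.

The marked variables are $\mu(\tau,t,g)$, for internal nodes $\tau$, $t\in\mathbb F_q$ and $g\in\mathbb F_q^s$. We require $\mu(\tau,t,g)$ to equal the probability that the first $s$ coordinates of $u$ at $\tau$ are $g$, averaged over all seed pairs in which $\omega$ begins with $t$.

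There are $(n-1)q^{s+1}$ marked variables and at most $2nq^{4s+6}|G|^4$ others, which gives the stated size bounds.

**Completeness.** Given an exact cover, let each table be the point mass at the hashes of its partial sums. All equations hold. Exactly one marked variable equals $1$ for each $(\tau,t)$, so $(n-1)q\le q^2$ of them do.

**Soundness.** Consider a solution with entries at least $-\theta$ in which fewer than $q^{s-1}$ marked entries are at least $\theta$. We show that $T$ is a subset sum. For each internal node, put

$$\Lambda_\tau=\{g:\mu(\tau,t,g)\ge\theta\text{ for some }t\}.$$

This set has fewer than $q^{s-1}$ elements.

Replace every table by $1-\kappa$ times itself plus $\kappa$ times the uniform table. By the choice of $\theta$, the new tables are nonnegative. They satisfy (E1) and (E2) exactly, since the uniform tables do. Each condition in (E3) now holds with probability at least $1-\kappa$.

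At a node $\tau$, draw independent uniform seeds $\omega,\omega'$ and then draw from the corresponding new table. For internal $\tau$,

$$\Pr(\text{the first $s$ coordinates of $u$ lie outside }\Lambda_\tau)\le q^s\theta+\kappa\le2\kappa.\tag{7}$$

At leaf $i$, let $\mathcal A_\tau=\{0,c_i\}$. At an internal node, let $\mathcal A_\tau$ consist of those subset sums of the leaves below $\tau$ that are popular for $\Lambda_\tau$. In both cases $|\mathcal A_\tau|\le q^s$.

Say that $(\omega,u)$ *decodes* to $f$ at $\tau$ if $f$ is the unique element of $\mathcal A_\tau$ with $h_\omega(f)=u$. Let $E_\tau$ be the event that $(\omega,u)$ and $(\omega',u')$ decode to the same element. Put $\delta_\tau=1-\Pr(E_\tau)$. At a leaf, (E3) and (6) give $\delta_\tau\le3\kappa$.

Let $\tau$ be internal, and let $\Delta$ be the sum of its children's failure probabilities. Decode $(\omega,u_0)$ and $(\omega,u_1)$ at the two children, and let $f$ be the sum of the results, or $0$ if a decoding fails. Define $f'$ from the primed data in the same way. Both are subset sums of the leaves below $\tau$. By (E1), outside an event of probability at most $\Delta$,

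$$f=f',\qquad h_\omega(f)=u,\qquad h_{\omega'}(f)=u'.\tag{8}$$

By (E2), $f$ is independent of $\omega'$, and $f'$ is independent of $\omega$. We use this independence twice. First, together with (7) and (8), it gives

$$\tfrac12\Pr(f'\notin\mathcal A_\tau)\le\Pr(F_t(f')\notin\Lambda_\tau)\le\Delta+2\kappa.$$

Second, it lets us apply (6) to $(f',\omega)$ and to $(f,\omega')$. Except with probability $2\kappa$, neither collides with another element of $\mathcal A_\tau$.

If (8) holds, $f'\in\mathcal A_\tau$ and there is no such collision, then $E_\tau$ holds. Therefore

$$\delta_\tau\le\Delta+2(\Delta+2\kappa)+2\kappa=3\Delta+6\kappa.$$

By induction, $\delta_\tau\le5\kappa6^j-2\kappa$ at height $j$. At the root this is at most $5\kappa n^3=1/2$.

By (E3), with probability at least $1/2-\kappa>\kappa$, some $f\in\mathcal A_{\rm root}$ has $h_\omega(f)=h_\omega(T)$. By (6), this forces $T\in\mathcal A_{\rm root}$. Hence $T$ is a subset sum. ∎

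## C Proof of Theorem 4.3

We may assume $\eta_i\le1$, replacing $\alpha_i$ by zero otherwise. The main step is a cost-sensitive learner.

**Proposition C.1.** *There are an absolute constant $C_0\ge1$ and a polynomial-time algorithm that, given a probability vector $\lambda$, returns a pairwise head $h$ with the following guarantee. For each attainable $\eta$, with probability at least $1-\rho$,*

$$\langle\lambda,\mathrm{err}(h)\rangle\le C_0\langle\lambda,\eta\rangle+\varepsilon.$$

This also covers a log-concave marginal $P$ with arbitrary labels and class priors $\pi$. For a linear head $h^*$, the measures $\alpha_i=P|_{\{h^*=i\}}/\pi_i$ give $\langle\pi,\eta\rangle=2\Pr(h^*(z)\ne y)$. Taking $\lambda=\pi$ gives error $O(\mathrm{opt})+\varepsilon$ with a constant independent of $K$. For unknown priors, discard classes of mass $O(\varepsilon/K)$ and estimate the others within a factor of two.

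*Proof of Theorem 4.3.* Put $C=2C_0$ and run Hedge (Freund and Schapire, 1997) on the classes. In round $t$, apply Proposition C.1 to the current weights $\lambda^t$ with accuracy $\varepsilon/8$. Estimate the error vector $x^t$ of its output by $\hat x^t$, within $\varepsilon/8$ per class. Choose the failure probabilities so that they sum to at most $\rho$ over all rounds.

Let $y^t$ minimize $\Phi$ over

$$\{y\in[0,C]^K:\langle\lambda^t,y\rangle\ge2\langle\lambda^t,\hat x^t\rangle-\varepsilon/2\}.$$

This set contains $C\eta$, so $\Phi(y^t)\le\Phi(C\eta)$. Give Hedge the gain vector $2\hat x^t-y^t\in[-C,C]^K$. Its $\lambda^t$-average is at most $\varepsilon/2$.

After $O(C^2\varepsilon^{-2}\log K)$ rounds, the average regret is at most $\varepsilon/4$. The averages over rounds then satisfy $2\bar x\le\bar y+\varepsilon\mathbf 1$. The plurality vote errs only when at least half of its voters err, so $\mathrm{err}(h)\le2\bar x$. Monotonicity and quasi-convexity give

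$$\Phi((\mathrm{err}(h)-\varepsilon\mathbf 1)_+)\le\Phi(\bar y)\le\Phi(C\eta).\qquad∎$$

### C.1 Proof of Proposition C.1

We combine boosting with local-ratio charging (Bar-Yehuda and Even, 1985). When boosting stalls on a pair, we delete some probability mass and charge it to the discrepancy between $D_i$ and $\alpha_i$. Deletions persist across pairs, so no discrepancy is charged twice.

Put $c_0=1/600$. The weak learner is provided by the following lemma, proved in App. C.2.

**Lemma C.2.** *There is an absolute $\beta\in(0,c_0/5]$ with the following property. Let $P,Q$ be log-concave probability measures whose supports have disjoint interiors. Given examples from laws within total variation distance $2\beta$ of $P$ and $Q$, a polynomial-time algorithm finds, with probability at least $2/3$, an affine function $u$ with*

$$\mathbb E_Pe^{-u}\le e^{-2c_0},\qquad\mathbb E_Qe^{u}\le e^{-2c_0}.$$

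*On any other input it returns some affine function in the same time.*

Fix a small $\delta>0$. Maintain survival functions $s_k:\mathbb R^d\to[0,1]$, initially $1$. For affine $f$, put

$$\varphi(f)=\min(1,e^f),\qquad M_k(f)=\lambda_k\int\varphi(f)s_k\,dD_k.$$

Let $\hat M_k$ be the empirical version on fresh examples. Call it *accurate* if $|\hat M_k(f-t)-M_k(f-t)|\le\beta\delta$ for all real $t$. Both functions are continuous and monotone in $t$. Hoeffding's inequality at $O(1/(\beta\delta))$ quantiles therefore gives accuracy, with high probability, from polynomially many examples.

To *cut* class $k$ means to multiply $s_k$ by $\mathbf 1\{f_k<0\}$.

> **Algorithm 2.** For each pair $i<j$, set $f_i=f_j=\log\delta$. While the constant $f_i+f_j$ is negative, perform one round:
>
> 1. **Raise.** If $\hat M_k(f_k)<\delta$ for some $k\in\{i,j\}$, add $\log2$ to that $f_k$, cut class $k$ and end the round.
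> 2. Otherwise apply Lemma C.2 to the two laws proportional to $\varphi(f_k)s_k\,dD_k$, using rejection sampling. Put $f_i'=f_i-u+c_0$ and $f_j'=f_j+u+c_0$.
> 3. **Accept.** If $\hat M_k(f_k')\le2\delta$ for both classes, replace each $f_k$ by $f_k'$ and cut both classes.
> 4. **Peel.** Otherwise choose $k\in\{i,j\}$ and $t>0$ with $\hat M_k(f_k'-t)=2\delta$. Multiply $s_l$ by $1-\varphi(f_l)$ for $l=i,j$. Also multiply $s_k$ by $1-\varphi(f_k'-t)$.
>
> When the loop ends, record $H_{ij}=\{f_i<0\}$ and $H_{ji}=\{f_j<0\}$.

**Invariants.** Halfspace indicators and the functions $(1-e^f)_+$ are log-concave, so every $s_k$ remains log-concave. For the current pair, $s_k=0$ on $\{f_k\ge0\}$. While the estimates are accurate, $M_k(f_k)\le(2+2\beta)\delta$. In step 2 we also have $M_k(f_k)\ge(1-\beta)\delta$, so rejection sampling is efficient.

A cut removes at most $M_k(f_k)$ of the weighted mass $\sum_k\lambda_k\int s_k\,dD_k$. Multiplication by $1-\varphi(f)$ removes at most $M_k(f)$. Hence each round removes at most $7\delta$.

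The recorded halfspaces of a pair are disjoint, because $f_i+f_j\ge0$. The final $s_i$ vanishes outside $\bigcap_jH_{ij}$. Therefore

$$\langle\lambda,\mathrm{err}(h)\rangle\le7\delta\times(\text{number of rounds}).\tag{9}$$

**Useful rounds.** Let $N_k=\lambda_k|D_k-\alpha_k|$. Call a round *useful* if it raises, accepts, or decreases $\sum_k\int s_k\,dN_k$ by at least $\beta\delta$. Raising and accepting increase $f_i+f_j$ by at least $2c_0$. So the number of useful rounds is at most

$$T_0=K^2\Big(\frac{\log(1/\delta)}{c_0}+1\Big)+\frac{\langle\lambda,\eta\rangle}{\beta\delta}.$$

We claim that, given an accurate past, a round is useful or contains an inaccurate estimate with probability at least $2/3$. Only rounds reaching step 2 need an argument. If $\int\varphi(f_l)s_l\,dN_l\ge\beta\delta$ for some $l\in\{i,j\}$, then both accepting and peeling are useful.

Otherwise, the two laws in step 2 are within total variation distance $\beta/(1-\beta)\le2\beta$ of the normalized measures $\varphi(f_l)s_l\,d\alpha_l$. These are log-concave, and their supports have disjoint interiors. So Lemma C.2 succeeds with probability at least $2/3$.

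Suppose that it succeeds and that the round peels with accurate estimates. Since $\varphi(f_k)=e^{f_k}$ wherever $s_k>0$,

$$\lambda_k\int\varphi(f_k'-t)s_k\,d\alpha_k\le\lambda_k\int e^{f_k'}s_k\,d\alpha_k\le e^{-c_0}(2+3\beta)\delta.$$

On the other hand, $M_k(f_k'-t)\ge(2-\beta)\delta$. Subtracting,

$$\int\varphi(f_k'-t)s_k\,dN_k\ge(2-2e^{-c_0}-4\beta)\delta\ge\beta\delta.$$

The round is thus useful, which proves the claim.

**Counting rounds.** Let $T=\lceil3T_0+5\log(2/\rho)\rceil$. By the Azuma–Hoeffding inequality, except with probability $\rho/2$, the algorithm terminates or makes an inaccurate estimate within $T$ rounds. Since $\eta_i\le1$, the number $T$ has a known polynomial upper bound. We can therefore make the probability of any inaccurate estimate at most $\rho/2$. Now (9) gives

$$\langle\lambda,\mathrm{err}(h)\rangle\le\frac{21}{\beta}\langle\lambda,\eta\rangle+O\big(\delta K^2\log(1/\delta)+\delta\log(2/\rho)\big).$$

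An inverse-polynomial $\delta$ makes the last term at most $\varepsilon$. ∎

### C.2 Proof of Lemma C.2

We use the following known results.

- **(F1)** A nonnegative log-concave variable has standard deviation at most its mean (Karlin et al., 1961).
- **(F2)** A centered log-concave variable $Z$ of variance at most one satisfies $\Pr(|Z|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). Hence $\mathbb E|Z|^k\le e\,k!$.
- **(F3)** An isotropic log-concave vector $X$ satisfies $\mathrm{Var}(X^\top AX)\le8\|A\|_F^2$ for all symmetric $A$ (Letwin, 2026, Theorem 1.2).
- **(F4)** Suppose $X$ has mean $\mu$ and covariance $\Sigma$, and $16(v^\top\Sigma v)^2-\mathbb E\langle X-\mu,v\rangle^4$ is a sum of squares of polynomials in $v$. Take polynomially many examples, of which a sufficiently small absolute fraction is corrupted. A polynomial-time algorithm then finds, with high probability, estimates with $\|\hat\mu-\mu\|_{\Sigma^{-1}}\le1/20$ and $0.9\Sigma\preceq\hat\Sigma\preceq1.1\Sigma$ (Kothari and Steurer, 2017, Theorem 1.2 with $k=4$).

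Here $\|v\|_A^2=v^\top Av$. As in Kothari and Steinhardt (2017), (F3) implies the hypothesis of (F4). The nonnegative quadratic form $8\|A\|_F^2-\mathrm{Var}(X^\top AX)$ is a sum of squares. Substituting $A=vv^\top$ shows that $9\|v\|^4-\mathbb E\langle X,v\rangle^4$ is one too. A linear change of variables handles general covariance.

By coupling, our examples are with high probability $4\beta$-corruptions of examples from $P$ and $Q$. For small enough $\beta$, (F4) succeeds for both laws with probability at least $2/3$. Assume that it does.

Put $\Sigma=\Sigma_P+\Sigma_Q$ and $\Delta=\mu_P-\mu_Q$, with hats denoting estimates. A hyperplane separates $P$ and $Q$. Let $a$ be its normal, pointing towards $P$. Applying (F1) on both sides gives

$$a\cdot\Delta\ge\|a\|_{\Sigma_P}+\|a\|_{\Sigma_Q}\ge\|a\|_\Sigma.$$

Hence $\|\Delta\|_{\Sigma^{-1}}\ge1$, and so $\|\hat\Delta\|_{\Sigma^{-1}}\ge0.9$.

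Take the Fisher discriminant centered at the mixup of the two estimated centroids:

$$v=\frac{\hat\Sigma^{-1}\hat\Delta}{\hat\Delta^\top\hat\Sigma^{-1}\hat\Delta},\qquad \ell(z)=v\cdot\Big(z-\frac{\hat\mu_P+\hat\mu_Q}2\Big).$$

On inputs where this is undefined, take $\ell=0$. The estimates give $\|v\|_\Sigma\le\sqrt{1.1/0.9}/0.9<2$. Since $\ell(\hat\mu_P)=1/2$, under $P$ the variable $\ell$ has mean at least $0.4$ and standard deviation at most $2$. With $\tau=1/60$, (F2) gives

$$\mathbb E_Pe^{-\tau\ell}\le e^{-0.4\tau}\Big(1+e\sum_{k\ge2}(2\tau)^k\Big)\le e^{-0.4\tau+12\tau^2}=e^{-1/300}.$$

The same calculation applies to $-\ell$ under $Q$. Thus $u=\tau\ell$ has the required properties. ∎

## D Limitations

The lower bound concerns frozen features. It does not cover updates to the backbone, which SelMix also makes in practice, and it is a worst-case statement. The bounds match in the exponent of $K$ for worst-class error. For mean error, Theorem 4.1 gives only a factor $O(K^2)$, against the lower bound $K^{1-\gamma}$. The constant in Theorem 4.3 is large and has not been optimized. We do not treat coverage constraints.
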